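# The Cost of Vertex Cover in Score-Based Social Distance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Hamm, Knop, Roy, Schierreich and Suchý showed that welfare maximization in score-based social distance games is fixed-parameter tractable in the vertex cover number $k$ of the network, also under individual rationality or Nash stability. We study how far the dependence on $k$ can be improved for a fixed scoring vector $(s_1,s_2,\dots)$, assuming the Exponential Time Hypothesis.

For all three problems, the optimal dependence is $2^{2^{\Theta(k)}}$ if $s_2\ge0$, and $2^{\Theta(k)}$ if $s_2\le -s_1$. In between, $2^{O(k^2)}$ suffices, and the exponent $2$ is optimal whenever $s_3<s_2$.

The double-exponential bound needs an unusual proof. For one of the vectors it covers, we maximize welfare in time $n^{O(k^6)}$, which rules out the usual route through NP-hardness at $k=O(\log n)$.

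## 1 Introduction

Agents who form coalitions often care about how close they are to one another in a social network. Brânzei and Larson [6] modelled this by *social distance games*, and Flammini et al. [8] allowed the value of each distance to be set by a scoring vector. Ganian et al. [11] proposed a non-normalized version in which scores may be negative and large distances are forbidden. They considered welfare maximization over all outcomes, over individually rational outcomes, and over Nash stable outcomes.

For general scoring vectors and networks of unbounded degree, their only fixed-parameter result uses the vertex cover number $k$. The algorithm solves a double-exponential number of integer quadratic programs, each with exponentially many variables. No lower bound beyond NP-hardness is given, and we know of no later one for this parameter. It is therefore natural to ask how much of this cost is necessary.

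**Our Contribution.** We show that the answer is governed by the score of a friend of a friend. Scores beyond the end of the vector are $-\infty$.

**Theorem 1.** *Fix a scoring vector $s$ with $s_1>0$. Each of the three problems can be solved in time $f(k)\cdot n^{O(1)}$ with $f$ as in the middle column. Under the Exponential Time Hypothesis, none of them can be solved with $f$ as in the right column.*

| Scoring vector | Achievable | Impossible |
|---|---|---|
| $s(2)\ge 0$ | $2^{2^{O(k)}}$ | $2^{2^{o(k)}}$ |
| $-s_1<s(2)<0$ | $2^{O(k^2)}$ | $2^{O(k^{2-\varepsilon})}$ for any $\varepsilon>0$, provided $s(3)<s(2)$ |
| $s(2)\le -s_1$ | $2^{O(k)}$ | $2^{o(k)}$ |

In particular, double-exponential dependence is necessary exactly when $s(2)\ge0$.

The closest earlier lower bounds are due to Foucaud et al. They proved a double-exponential bound in the vertex cover number for Strong Metric Dimension [9], and bounds with a quadratic exponent for Metric Dimension and Geodetic Set [10]. Their double-exponential bound, like the one for Edge Clique Cover [7], comes from a polynomial reduction that makes the parameter logarithmic. We borrow the idea of addressing many agents through subsets of a small separator. It suffices when $s_2=0$, or when $s_2>0$ and $s$ has no negative entry.

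It cannot suffice in general. For the vector $(1,1,-1,-1,-1,-1)$ used in [11], we maximize welfare in time $n^{O(k^6)}$ (Theorem 10), which is quasi-polynomial for logarithmic $k$. The reason is that agents with a common friend attract each other, so only few agents can be nearly indifferent between two coalitions. Our reduction instead uses groups of twins whose sizes grow geometrically. Each size carries $t$ clauses, while consecutive sizes differ by a factor of only $t^{O(1)}$. A formula with $m$ clauses thus yields $2^{O(m\log t/t)}$ agents, which is few enough for large $t$.

The middle row has a different obstacle: almost $k^2$ independent tests must share $k$ agents. We arrange this with the geometric induced matchings of Alon, Moitra and Sudakov [1].

## 2 Preliminaries

**Social Distance Games.** A *scoring vector* is a non-increasing integer vector $s=(s_1,\dots,s_\delta)$ with $s_1>0$. We put $s(i)=s_i$ for $i\le\delta$ and $s(i)=-\infty$ otherwise, and we let $S=\max_i|s_i|$. The vector is fixed, and hidden constants may depend on it.

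A *network* is a graph $G$ on $n$ agents. An *outcome* is a partition of the agents into *coalitions*. The utility of $x$ in its coalition $C$ is
$$u(x,C)=\sum_{y\in C\setminus\{x\}}s\big(\mathrm{dist}_{G[C]}(x,y)\big).$$
The welfare $\mathrm{SW}$ of a coalition or outcome is the sum of its agents' utilities. An outcome is *individually rational* if no utility is negative. It is *Nash stable* if no agent gains by joining another coalition or by becoming a singleton.

The problem WF asks whether some outcome reaches a given welfare. The problems WF-IR and WF-Nash also require individual rationality and Nash stability, respectively.

**Parameterized Complexity.** Throughout, $k$ is the vertex cover number of $G$. A minimum cover can be found in time $2^kn^{O(1)}$. We use the following consequences of the Exponential Time Hypothesis (ETH).

- For some $\varepsilon>0$, 3-SAT with $m$ clauses has no $O(2^{\varepsilon m})$ algorithm [12]. By the usual linear reduction, this also holds if clauses have at most three literals and each variable occurs at most three times.
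- Exact Cover by 3-Sets with $m$ sets has no $2^{o(m)}$ algorithm (see [13]).
- No NP-hard problem has a $2^{N^{o(1)}}$ algorithm, where $N$ is the input length.

**Integer Quadratic Programming.** We need an explicit running time for Lokshtanov's algorithm [15]. The proof below is his argument with all gradient equations imposed at once, an idea we credit to Ari and Hildebrand [3].

**Proposition 2.** *Let $Q$, $A$, $b$, $c$ be integral, with $Q$ symmetric and all entries of $A$ and $Q$ at most $L\ge2$ in absolute value. Suppose $Ax\le b$ has $m$ rows and defines a bounded subset of $\mathbb R^d$. Then $x^TQx+c^Tx$ can be maximized over its integer points in time $m^{O(d)}(dL)^{O(d^2)}$ times a polynomial in the input length.*

*Proof.* Fix an optimum $x^*$. We maintain a set $A'$ of independent rows of $A$, initially empty, together with the guessed values $A'x^*$. By Cramer's rule, $\ker A'$ is spanned by integer vectors $y_i$ with entries at most $(dL)^d$ in absolute value.

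Suppose some $x^*\pm y_i$ violates a row. That row is independent of $A'$, and its slack at $x^*$ is at most $(dL)^{d+1}$. We guess the row and its slack, and add the row to $A'$. This happens at most $d$ times.

Otherwise all points $x^*\pm y_i$ are feasible. Optimality gives $|y_i^T(2Qx^*+c)|\le|y_i^TQy_i|\le(dL)^{O(d)}$, and we guess all the integers $y_i^T(2Qx^*+c)$. If $v$ is the difference of two solutions of the guessed equations, then $v\in\ker A'$ and $y_i^TQv=0$ for all $i$. Hence $v^TQv=0$. The objective is therefore affine on these solutions, and Kannan's $d^{O(d)}$ algorithm for integer linear programs [14] finishes the task. ∎

## 3 Structural Properties of Outcomes

### 3.1 Networks with Prescribed Conflicts

Let $s(2)\ge0$, and let $z\ge2$ be the last index with $s_z\ge0$. We build networks in which the only real decision is which of certain agents to admit to one large coalition.

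The construction starts from $h\ge2$ *sides* and $T\ge2$ *types*. Each type $x$ has a side and a multiplicity $w_x$. Some pairs of types on different sides are *in conflict*. Between any two sides, the conflicts must form a disjoint union of complete bipartite graphs.

Each type consists either of *candidates* or of *tuners*. Tuners are allowed only if $s_2>0$ and $z<\delta$, and two tuner types are never in conflict.

For each pair of sides, label their types by strings of $\Lambda=O(\log T)$ bits, all starting with $0$. Do this so that two types on opposite sides have equal labels exactly when they are in conflict. Given an integer $M$, the network has three parts.

* **Skeleton $U$.** For all sides $a<a'$ and each $(j,\epsilon)\in[\Lambda]\times\{0,1\}$, there is a *channel*. This is a path on $z-1$ agents with an $a$-end and an $a'$-end, which coincide if $z=2$. If $z$ is even, the middle agents of all channels form a clique. If $z$ is odd, one further agent, the *apex*, is adjacent to both middle agents of every channel.
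* **Glue.** For each maximal clique of the skeleton, there are $M$ agents adjacent to exactly that clique.
* **Terminals.** Each side $a$ has $M$ *anchors*, adjacent to all $a$-ends. Each type $x$ has $w_x$ agents. For sides $a<a'$, an agent whose type is on side $a$ is adjacent to the $a$-end of channel $(j,\epsilon)$ if bit $j$ of its label equals $\epsilon$. An agent whose type is on side $a'$ is adjacent to the $a'$-end if that bit differs from $\epsilon$.

The skeleton is a connected vertex cover of size $O(h^2\log T)$. Let $W$ be the number of candidates, and let the *base* $K$ consist of all other agents.

**Lemma 3.**
1. *Skeleton and glue agents are within distance $z$ of every agent.*
2. *Two terminals are at distance $2$ if they are on the same side, at distance $z+1$ if their types are in conflict, and at distance $z$ otherwise.*
3. *Deleting candidates or tuners does not change the distances between the remaining agents.*

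*Proof.* Let $z=2r$. Terminals are at distance $r$ from the central clique. The glue of that clique is adjacent to all of it, so it is within $r+1\le z$ of everyone. All other agents are within $r-1$ of the clique.

Let $z=2r+1$. Terminals are at distance $r+1$ from the apex, and all other agents are within $r$ of it. In both cases Item 1 follows, and all distances are at most $z+1$.

Terminals on the same side share a neighbour because all labels start with $0$. Now take a shortest path between terminals on different sides. It avoids the glue, since a glue agent's neighbourhood is a clique. It contains a middle agent, and at least two if $z$ is odd. Reaching a middle agent from a terminal takes at least $r$ steps, with equality only along its own channel. So the path has length at least $z$, with equality exactly when it follows one channel. Such a channel exists exactly when the labels differ or one terminal is an anchor.

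For Item 3, any inner candidate or tuner on a path can be replaced by an anchor of its side. ∎

**Lemma 4.** *Suppose that*
$$M>12\,S\,W\,(W+|U|+n/M).\tag{1}$$
*Then every welfare-maximizing outcome consists of one coalition containing $K$ and of singletons, and it is Nash stable.*

*Proof.* By Lemma 3, every pair of base agents has a non-negative score in $K$, and no outcome gives that pair more. We compare an optimal outcome $\Pi$ with the outcome formed by $K$ and singletons.

First let $s_2=0$. Pairs involving a candidate contribute at most $2SW|U|<M$. Separating the ends of a skeleton edge loses at least $M$ on edges to the glue. So one coalition contains $U$, and all agents outside it are singletons. There are no tuners, so adding all missing base agents to this coalition would increase the welfare. Hence none are missing.

Now let $s_2>0$. For $v\in U$, call $N[v]\cap K$ a *bundle*. The bundles cover $K$, and all pairs within a bundle have positive score. Each bundle has at least $M$ agents, and the bundles of adjacent skeleton agents share at least $M$.

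Pairs involving a candidate contribute at most $2SWn<M^2/3$. So for each bundle, some coalition contains all but at most $M/3$ of its agents. Since the skeleton is connected, this is the same coalition $C$ for all bundles.

Suppose $q\ge1$ base agents lie outside $C$. Replace $\Pi$ by $C\cup K$ and singletons. Base pairs gain at least $qM$, and pairs within $C$ lose nothing. Pairs formed by a candidate and one of the $q$ agents lose at most $4SqW$. Pairs of candidates outside $C$ lose at most $SW^2$. By (1) the welfare increases, a contradiction. Thus $K\subseteq C$. The remaining agents are pairwise non-adjacent, so they are singletons.

It remains to check stability. By Lemma 3(3), a candidate who joins or leaves the large coalition changes the welfare by twice its own gain, so it cannot gain. It cannot profit from joining a singleton either. A base agent obtains at most $s_1$ by deviating. Its current utility is at least $s_1$ if $s_2=0$, and at least $M-1-SW\ge s_1$ otherwise. ∎

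Let $A_x$ be the total score that a candidate of type $x$ receives from $K$. Define $Q_{xy}$ to be $s_2$ for types on the same side, $s(z+1)$ for types in conflict, and $s_z$ otherwise. Admitting $n_x$ candidates of each type $x$ yields welfare
$$\mathrm{SW}(K)+\sum_{x,y}Q_{xy}n_xn_y+\sum_x(2A_x-s_2)\,n_x,\tag{2}$$
where terms with $n_xn_y=0$ are zero.

### 3.2 Vectors with a Negative Second Score

Let $\sigma=-s(2)\in\mathbb N\cup\{\infty\}$. In the *additive game*, an agent receives $s_1$ for each neighbour in its coalition and $-\sigma$ for each other member. We write $\Phi$ for the additive welfare. True utilities never exceed additive ones.

**Lemma 5.** *An outcome maximizing $\Phi$ is Nash stable in the additive game. If all its coalitions have diameter at most $2$, then it is also welfare-maximizing and Nash stable for $s$.*

*Proof.* A deviation changes $\Phi$ by twice the deviator's additive gain, as observed by Bogomolnaia and Jackson [5]. Under the diameter condition, the true and additive utilities of this outcome agree. The additive utilities bound the true ones in every other outcome. ∎

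## 4 Computing Optimal Outcomes

### 4.1 Double-Exponential Lower Bounds

We begin with the vectors for which a polynomial reduction works.

**Theorem 6.** *Let $s(2)\ge0$, and suppose that $s_2=0$ or $z=\delta$. Under ETH, none of the three problems has a $2^{2^{o(k)}}n^{O(1)}$ algorithm.*

*Proof.* We reduce from the NP-hard problem of deciding whether a graph $H$ with $m$ vertices and maximum degree $3$ has an independent set of size $r$. Greedily colour $H$ with ten colours so that vertices within distance $2$ have different colours. Take the colours as sides, the vertices as candidate types, and the edges as conflicts. The conflicts between two sides form a matching. We use no tuners, give all types the same multiplicity $w$, and take a polynomially large $M$ satisfying (1).

The base is symmetric under permuting the sides, and under permuting the channels between two sides. Each candidate is adjacent to exactly half of the channels towards each other side. Hence all $A_x$ equal one number $A$.

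Suppose $s_2=0$. Then $A=9\Lambda s_1$, and we take $w=A+1$. Expression (2) has a maximum with every $n_x\in\{0,w\}$. At such a point, dropping a type that is in conflict with an admitted type gains at least $2w^2-2Aw>0$.

Suppose $s_2>0$ and $z=\delta$. We take $w=1$. Conflicts are now forbidden, and pairs of admitted candidates contribute between $0$ and $SW^2<M\le A$ in total.

In both cases, the optimum is at least $\mathrm{SW}(K)+2Awr$ exactly when $H$ has an independent set of size $r$. By Lemma 4 the three problems have the same answer. Since $k=O(\log m)$, the assumed algorithm would run in time $2^{m^{o(1)}}$. ∎

For the remaining vectors a conflict has finite cost, and it must compete with the attraction between all candidates of a side.

**Theorem 7.** *Let $s_2>0$ and $z<\delta$. Under ETH, none of the three problems has a $2^{2^{o(k)}}n^{O(1)}$ algorithm.*

*Proof.* Put $\alpha=s_z\ge0$ and $\kappa=s_z-s_{z+1}\ge\alpha+1$. Fix a large constant $t$ and let $c=t^4$. The candidates occupy $h=6tc$ sides, divided into $6t$ *blocks* of $c$ sides each.

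**Step 1: default scores between sides.** We choose a symmetric $h\times h$ matrix $R$ with diagonal entries $s_2$ and all other entries in $\{s_z,s_{z+1}\}$. An off-diagonal entry must equal $\alpha$ if its two sides lie in one block, are both first in their blocks, or are both second in their blocks. We also require
$$d^TRd\le\alpha\sum_{\text{blocks }B}\Big(\sum_{a\in B}d_a\Big)^2+\Big(\frac c4-\kappa\Big)\|d\|_2^2\qquad\text{for all }d\in\mathbb R^h.\tag{3}$$

To see that $R$ exists, choose the entries between different blocks independently, subject to symmetry, with mean zero. This is possible since $s_z\ge0>s_{z+1}$. Let $R'$ consist of these entries, with zeros within blocks. Only closed walks with at most three distinct indices contribute to $\mathbb E\,\mathrm{tr}(R'^4)$, so this expectation is $O(h^3)$. Hence some choice has spectral norm $O(h^{3/4})=o(c)$.

Overwriting the prescribed entries changes at most $6t$ entries per row, which adds $O(t)$ to the norm. The entries within blocks contribute the first term of (3) plus $(s_2-\alpha)\|d\|_2^2$. So (3) holds for large $t$. The matrix does not depend on the input.

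**Step 2: candidates.** Let $\varphi$ be a formula with $m$ clauses of three literals each. Divide the clauses into *layers* $1,\dots,L$ of at most $t$ clauses, where $L=\lceil m/t\rceil$. Index the blocks by $[3t]\times\{+,-\}$. Assign each literal occurrence $v$ to the block $B_v$ given by its position in its layer and its sign. Distinct occurrences in one layer then have distinct blocks, and so do complementary occurrences.

Set
$$\rho=32Sh^2,\qquad \omega=300\,S\,m\,c\,\rho^L.$$
The clauses and occurrences of layer $j$ have *weight* $\omega\rho^j$. For each occurrence $v$, of weight $w_v$, and each side $a\in B_v$, create two candidate types $(v,a,0)$ and $(v,a,1)$ on side $a$, both of multiplicity $w_v$. Then $W\le6mc\,\omega\rho^L$, so
$$12SW<\omega^2/4.\tag{4}$$

If $R_{aa'}=s_{z+1}$, all types on side $a$ are in conflict with all types on side $a'$. The other conflicts are:

* **(C1)** $(v,a,0)$ and $(v,a',1)$, for distinct $a,a'\in B_v$;
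* **(C2)** $(v,a,1)$ and $(v',a',1)$, where $v\ne v'$ belong to one clause and $a,a'$ are the first sides of their blocks;
* **(C3)** $(v,a,1)$ and $(v',a',1)$, where $v,v'$ are complementary and $a,a'$ are the second sides of their blocks.

Each pair of sides is subject to at most one of these four rules. Each rule gives a disjoint union of complete bipartite graphs, as required.

**Step 3: the intended objective.** For $\mathbf n=(n_x)$ with $0\le n_x\le w_x$, write $\xi_x=n_x/w_x$. Define
$$e_a=\sum_{v:\,a\in B_v}w_v\,(\xi_{v,a,0}+\xi_{v,a,1}-1),$$
$$P_v=\sum_{a\ne a'\in B_v}\big[\xi_{v,a,0}\,\xi_{v,a',1}+(1-\xi_{v,a,0})(1-\xi_{v,a',1})\big],$$
where the second sum is over ordered pairs. For a clause $\gamma$, let $\eta_1,\eta_2,\eta_3$ be the values $\xi_x$ of its three types in (C2), and put
$$H_\gamma=1-\sum_i\eta_i+2\sum_{i<j}\eta_i\eta_j.$$
On 0/1 values, $H_\gamma=(\eta_1+\eta_2+\eta_3-1)^2$. Finally, let
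$$F(\mathbf n)=e^TRe-\kappa\sum_vw_v^2P_v-\kappa\sum_\gamma w_\gamma^2H_\gamma-2\kappa\sum_{\{x,y\}\text{ in (C3)}}n_xn_y.$$
Each conflict in (C1)–(C3) lowers the coefficient of $n_xn_y$ from $2\alpha$ to $2\alpha-2\kappa=2s_{z+1}$. Therefore
$$F(\mathbf n)=F(\mathbf 0)+\sum_{x,y}Q_{xy}n_xn_y+2\sum_x\ell_xn_x\tag{5}$$
for explicit numbers $\ell_x$ with $|\ell_x|\le3SW$.

**Claim.** *If $\varphi$ is satisfiable, then $\max F\ge0$. Otherwise $\max F\le-\omega^2/4$.*

The coefficient of each $n_x^2$ is $s_2>0$, so the maximum is attained with all $\xi_x\in\{0,1\}$. We consider only such points. For an occurrence $v$, put
$$X=\sum_a\xi_{v,a,0},\qquad Y=\sum_a\xi_{v,a,1},\qquad d^v_a=\xi_{v,a,0}+\xi_{v,a,1}-1\quad(a\in B_v).$$
Call $v$ *on* if $(X,Y)=(0,c)$, *off* if $(X,Y)=(c,0)$, and *mixed* otherwise.

Suppose no occurrence is mixed. Then $e=0$ and all $P_v=0$. We have $F=0$ if exactly one occurrence per clause is on and no two complementary occurrences are on. Such a point exists exactly when $\varphi$ is satisfiable. Every other point without mixed occurrences has $F\le-\omega^2$.

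It remains to show that a mixed occurrence forces $F\le-\omega^2/4$. Let
$$P'_v=P_v+\|d^v\|_2^2=XY+(c-X)(c-Y).$$
This is at least $1$ if $v$ is mixed. Moreover,
$$\Big(\sum_ad^v_a\Big)^2\le P'_v\qquad\text{and}\qquad\frac c2\,\|d^v\|_2^2\le P'_v.\tag{6}$$
For the first inequality, the sum equals $X+Y-c$. If it is non-negative, it is at most both $X$ and $Y$. Otherwise its absolute value is at most both $c-X$ and $c-Y$.

For the second inequality, assume $X\ge Y$ by symmetry and put $D=(c-X)+Y\le c$. Then $\|d^v\|_2^2\le D$, while $P'_v=cD-2(c-X)Y\ge cD-D^2/2\ge cD/2$.

Take the heaviest layer with a mixed occurrence, and let $w$ be its weight. Its occurrences have distinct blocks, so their vectors $d^v$ combine into one vector $d\in\{-1,0,1\}^h$. By (3) and (6), with sums over this layer,
$$d^TRd-\kappa\sum_vP_v\le\sum_v\Big(\alpha P'_v+\frac c4\|d^v\|_2^2-\kappa P'_v\Big)\le-\frac12\sum_vP'_v\le-\frac12.$$
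Heavier layers contribute nothing to $e$. Lighter layers contribute at most $2w/\rho$ in absolute value to each coordinate. Hence
$$e^TRe\le w^2d^TRd+8Sh^2w^2/\rho=w^2d^TRd+w^2/4.$$
All remaining terms of $F$ are non-positive, so $F\le-w^2/4$. This proves the claim.

**Step 4: realizing the linear terms.** Add two sides. The first has one tuner type for each candidate type $x$, in conflict with $x$ only, of multiplicity $\mu_x$. The second has a single tuner type, in conflict with all candidate types, of multiplicity $\mu_*$.

Let $A^0_x$ be the score that a candidate of type $x$ receives from the skeleton, glue and anchors. By Lemma 3, $A^0_x\ge M$, and we will have $M\ge|\ell_x|$. Set
$$\mu_x=\Big\lfloor\frac{A^0_x-\ell_x}{\kappa}\Big\rfloor,\qquad\mu_*=\Big\lfloor\frac{\alpha\sum_y\mu_y}{|s_{z+1}|}\Big\rfloor.$$
Then $A_x=A^0_x-\kappa\mu_x+\alpha\sum_y\mu_y+s_{z+1}\mu_*$, so $0\le A_x-\ell_x\le3S$. The ratio $n/M$ is bounded by a polynomial in $m$, independently of $M$. We can therefore satisfy (1) with $M=W^2m^{O(1)}$.

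By (2) and (5), admitting $\mathbf n$ gives welfare within $6SW$ of $\mathrm{SW}(K)-F(\mathbf 0)+F(\mathbf n)$. By Lemma 4, the claim and (4), the formula is satisfiable exactly when the optimum is at least
$$\mathrm{SW}(K)-F(\mathbf 0)-6SW.$$
Again the three problems have the same answer.

**Step 5: running time.** For fixed $t$ we have $k=O(\log m)$. The size of the network and the time to build it are at most $2^{O(m\log t/t)}m^{O(1)}$, where the constant in the first exponent does not depend on $t$. The assumed algorithm would decide $\varphi$ in time $2^{m^{o(1)}}\cdot2^{O(m\log t/t)}$. For sufficiently large $t$ this contradicts ETH. ∎

### 4.2 Lower Bounds for a Negative Second Score

**Theorem 8.** *Let $-s_1<s(2)<0$, $s(3)<s(2)$ and $\varepsilon>0$. Under ETH, none of the three problems has a $2^{O(k^{2-\varepsilon})}n^{O(1)}$ algorithm.*

*Proof.* Let $\varphi$ have $m$ clauses of size at most three, with each variable occurring at most three times.

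**Step 1: intersecting sets.** Fix a large constant $d$, and choose $q=p^d=\Theta(\sqrt m)$ with $q\lfloor q/3\rfloor\ge3m$. Distribute the clauses among $q$ *groups of kind 1* and the variables among $q$ *groups of kind 2*, with at most $q/3$ in each group. Index the groups of each kind by $[p]^d$.

The occurrences form a bipartite multigraph on the groups, of maximum degree at most $q$. By Kőnig's theorem, it has a proper edge colouring with colours from $[p]^d$. For an occurrence $o$ with ends $x_1,x_2$ and colour $y$, put
$$\mu(o)=\big(\|x_1-y\|_2^2,\ \|x_2-y\|_2^2\big),$$
and assign $o$ to the *checker* $(y,\mu(o))$.

Groups and checkers are called *nodes*. Each node holds at most $q$ occurrences, and a group shares at most one occurrence with a checker. A *state* of a node assigns a truth value to each of its occurrences. A group of kind 1 must satisfy its clauses. A group of kind 2 must treat all occurrences of a variable alike. Checkers are unrestricted. Thus $\varphi$ is satisfiable exactly when states can be chosen so that each group agrees with each checker.

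We represent states by sets. An occurrence $o$ with value $\epsilon$ defines the two elements
$$(i,\ x_i+y,\ \mu(o),\ \epsilon),\qquad i=1,2.$$
For each of its occurrences, a group's set contains the element of the group's kind, and a checker's set contains both. There is also one extra element for each checker. It lies in all sets of that checker and in all sets of the groups that share no occurrence with it.

We claim that a group's set meets a checker's set exactly when the two states agree. This is clear if they share no occurrence. So let group $x$ of kind $i$ share an occurrence with checker $(y,\mu)$. Then $\|x-y\|_2^2=\mu_i$.

A common element of the two sets comes from an occurrence of the group, of some colour $y'$, and an occurrence of the checker, with some end $x'$ of kind $i$. These satisfy
$$x+y'=x'+y,\qquad\|x-y'\|_2^2=\|x'-y\|_2^2=\mu_i.$$
Put $v=x'-x=y'-y$. The parallelogram law gives
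$$2\mu_i=\|x-y-v\|_2^2+\|x-y+v\|_2^2=2\mu_i+2\|v\|_2^2.$$
So $v=0$, and both occurrences are the shared one. The claim follows. This is the induced-matching argument of [1].

Let $g$ be the number of nodes and $\Omega$ the set of elements. Then $g'=g+|\Omega|=O(qp^4)=O(m^{1/2+2/d})$.

**Step 2: the network.** Groups have *class* 0 and checkers have class 1. The base $K$ consists of:

* a clique formed by $\Omega$, three agents $r_1,r_2,r_3$, and two ordered sets $P_0,P_1$ whose sizes differ by at most one;
* one *guard* for each node, adjacent to all of $P_0$;
* two agents $v_0,v_1$, adjacent to all of $P_1$.

For each state of each node of class $i$, add a *candidate*. It is adjacent to the set of that state, to the node's guard, to $v_i$, and to an initial segment of $P_i$. Guards and candidates inherit the class of their node. We add these further edges:

* $r_1$ is adjacent to $v_1$ and to all candidates and guards of class 0;
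* $r_2$ is adjacent to all candidates of class 1 and to all guards;
* $r_3$ is adjacent to $v_0$ and to all guards of class 1.

Let $\lambda$ be a large integer constant, and recall that $\sigma=-s_2<s_1$. Choose $N=|K|$ so that $N+g-1=(s_1+\sigma)\lambda g'$. Choose the segments so that every candidate has degree $D=\sigma\lambda g'$.

Since $\sigma/(s_1+\sigma)<1/2$, the segments fit and are non-empty for large $\lambda$. Let $Z$ be the set of base agents adjacent to some candidate, so $|Z|\le2D+O(g')$. For the same reason, there is a constant $\eta>0$ such that, for all large $\lambda$,

* $|K\setminus Z|\ge\eta N$, and
* every base agent has additive utility at least $\eta N$ in $K$.

**Step 3: additive optima keep $K$ together.** Hidden constants in this step do not depend on $\lambda$. Let $\Pi$ maximize $\Phi$. For a coalition $C$ meeting $K$, put $y_C=|C\cap K|$. Let $f_C$ be the largest additive score that any candidate would receive from $C\cap K$, or $0$ if that is negative. Then
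$$f_C\le s_1|C\cap Z|,\qquad f_C\le(s_1+\sigma)D-\sigma y_C=\sigma(N+g-1-y_C).$$
If $C$ has $j$ candidates, the pairs involving them contribute at most
$$2jf_C-\sigma j(j-1)\le f_C^2/\sigma+f_C+\sigma/4.$$
Over all coalitions this is at most $s_1\sum_C|C\cap Z|(N-y_C)+O(gN)$.

The base has only $O(gN)$ non-edges, so splitting it loses at least $s_1\sum_Cy_C(N-y_C)-O(gN)$. Since $\Phi(\Pi)\ge\Phi(K)$, we obtain
$$\sum_C\big|(C\cap K)\setminus Z\big|\,(N-y_C)=O(gN).$$
Hence some coalition $C$ misses only $b=O(g)$ base agents.

By Lemma 5, additive utilities in $\Pi$ are non-negative. So each coalition $C'$ meeting $K$ has at most $1+f_{C'}/\sigma$ candidates. Thus $C$ has $O(g)$ candidates, and the other coalitions have total welfare $O(b^2)$. Replacing $\Pi$ by $C\cup K$ and singletons gains at least $2b(\eta N-O(g))-O(b^2)$. For large $\lambda$ this forces $b=0$.

**Step 4: equivalence.** Adding any $j$ candidates to $K$ changes $\Phi$ by $\sigma j(2g-1-j)$. The additive optima are therefore exactly the outcomes that add $g-1$ or $g$ candidates to $K$ and leave the rest alone. We use their value $\Phi(K)+\sigma g(g-1)$ as the target.

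Since $s(3)<s(2)$, an outcome reaches the target exactly when it is an additive optimum whose large coalition has diameter at most $2$. By Lemma 5 it is then Nash stable.

By construction, all pairs are adjacent or have a common neighbour in $K$, with two exceptions:

* a guard of class $i$ and $v_i$, whose common neighbours are the candidates of the guard's node;
* two candidates of different classes, whose common neighbours are the common elements of their sets.

So the target is reached exactly when one can choose one candidate per node such that each group's set meets each checker's set. By Step 1, this means that $\varphi$ is satisfiable.

Finally, $k\le N=O(m^{1/2+2/d})$ and $n=2^{O(\sqrt m)}$. For large $d$, the assumed algorithm runs in time $2^{o(m)}$. ∎

**Theorem 9.** *Let $s(2)\le-s_1$. Under ETH, none of the three problems has a $2^{o(k)}n^{O(1)}$ algorithm.*

*Proof.* We reduce from Exact Cover by 3-Sets. Fix a vertex $r$ of the Heawood graph $H$, which is cubic, bipartite, 3-connected and of girth $6$. For each 3-set, take the line graph of $H$ and delete the edges of the triangle corresponding to $r$. Identify the three corners of that triangle with the elements of the set. The resulting network has linear size, no 4-cycle, and no new triangles.

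Within one gadget, a partition into triangles must select exactly one end of every edge of $H-r$. It therefore selects one colour class of $H-r$, and covers all three elements or none. So a partition into triangles exists exactly when an exact cover does.

A coalition of size $c$ and average degree $\bar d$ has average utility at most $s_1(2\bar d-c+1)$. Reaching $2s_1$ requires $\bar d\ge(c+1)/2$. The absence of 4-cycles gives $\bar d(\bar d-1)\le c-1$, so only triangles reach $2s_1$, and they reach it exactly. Hence welfare $2s_1n$ is attained exactly by partitions into triangles. The same estimates hold for $\Phi$, so these partitions are Nash stable by Lemma 5. ∎

### 4.3 An Algorithm for Logarithmic Vertex Covers

We next show that, under ETH, Theorem 7 cannot be obtained from a polynomial reduction with a logarithmic vertex cover. The algorithm applies exhaustive sampling [4] repeatedly.

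**Theorem 10.** *For $s=(1,1,-1,-1,-1,-1)$, WF can be solved in time $n^{O(k^6)}$.*

*Proof.* Fix an optimal outcome and guess how it partitions a minimum cover. For each pair of cover agents that have a common neighbour within their common coalition, guess one such neighbour. After $n^{O(k^2)}$ guesses we have disjoint sets $K_1,\dots,K_r$, where $r\le k$. Any two members $x,y$ of the $i$th coalition have the same distance in that coalition as in $G[K_i\cup\{x,y\}]$.

Call the other agents *free*. A free agent may take label $0$, meaning that it stays alone. It may also take any label $i$ such that it has finite utility in $K_i$ together with itself.

Define the *virtual welfare* of a labelling by measuring each pair $x,y$ of coalition $i$ in $G[K_i\cup\{x,y\}]$, and replacing $-\infty$ by $-1$ for pairs of free agents. For the correct guess, its maximum is at least the true optimum.

Let $\pi^*$ maximize the virtual welfare. Let $f(x,i)$ be the virtual utility of a free agent $x$ if it alone switches to label $i$. By optimality, $\pi^*(x)$ maximizes $f(x,\cdot)$, and so $f(x,\pi^*(x))\ge0$. Thus $x$ is within distance $2$ of more than half of its coalition, counting itself. Free agents in one coalition are therefore within distance $4$ of each other. It follows that the true welfare of $\pi^*$ is at least its virtual welfare, and it suffices to find $\pi^*$.

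The *margin* of $x$ is the difference between the two largest values of $f(x,\cdot)$, or $\infty$ if only one label is allowed. We claim that at most $(k+1)^2(1+2\gamma)$ agents have margin at most $\gamma$.

Classify each such agent by one cover neighbour in its current coalition and one in its second-best coalition, using a dummy for label $0$. Move all $j$ agents of one class to their second-best label. At least one of the two labels is non-zero, and under such a label every pair in the class has score $1$. So the virtual welfare changes by at least $-2\gamma j+j(j-1)$. Optimality gives $j\le1+2\gamma$, proving the claim.

Now suppose we know a labelling that differs from $\pi^*$ on at most $e$ agents. Pad this set of agents with dummies to size $e$. Up to an additive $O(1)$, each $f(x,i)$ is a known number plus a sum of $e$ bounded terms. Each term depends only on $N(x)$, on $i$, and on the neighbourhood and two labels of one mislabelled agent.

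There are at most $(k+1)2^k$ such sums. Let $\epsilon=1/(8(k+1)^2)$. By Hoeffding's inequality, some sample of $O(k/\epsilon^2)=O(k^5)$ of the $e$ agents estimates all of them within $\epsilon e$. We guess the neighbourhoods and labels of this sample in $2^{O(k^6)}$ ways.

Give each free agent its best estimated label. This label can be wrong only if the agent's margin is at most $2\epsilon e+O(1)$. By the claim, at most $e/2+O(k^2)$ errors remain.

Starting from $e=n$, after $O(\log n)$ rounds only $O(k^2)$ errors remain. We try all ways of correcting them and return the best outcome found. There are $n^{O(k^6)}$ branches in total. ∎

### 4.4 Fixed-Parameter Algorithms

**Theorem 11.** *The three problems can be solved within the bounds in the middle column of Theorem 1.*

*Proof.* Let $U$ be a minimum cover. The agents outside $U$ form at most $2^k$ classes of twins.

*Case $s(2)\ge0$.* We use the formulation of [11]. Guess the partition of $U$. For each twin class, guess which of these coalitions it meets and whether it contains singletons. There are $2^{2^{O(k)}}$ guesses.

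A guess determines all distances within coalitions, and also those that an agent would have after deviating. Discard guesses with a current utility of $-\infty$, and ignore deviations with that utility. The unknowns are the at most $(k+1)2^k$ numbers of agents of each class in each location.

The welfare is quadratic in these unknowns. Feasibility, individual rationality and Nash stability are expressed by $2^{O(k)}$ linear constraints. The quadratic coefficients and the constraint coefficients are $O(1)$, so Proposition 2 gives time $2^{2^{O(k)}}n^{O(1)}$.

*Case $-s_1<s(2)<0$.* In an optimal solution to any of the three problems, every coalition has non-negative welfare. A coalition with $y\ge1$ cover agents and $j$ others has welfare at most $s_1y^2+2s_1yj-j(j-1)$, so $j=O(y)$. Thus only $O(k)$ agents are not singletons. We enumerate their twin classes and their partition in $2^{O(k^2)}$ ways, and check each outcome directly.

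*Case $s(2)\le-s_1$.* In an additive optimum, every agent is adjacent to at least half of the other members of its coalition. So all coalitions have diameter at most $2$. By Lemma 5, maximizing $\Phi$ solves all three problems. Moreover, at most $2k$ agents outside $U$ are not singletons.

We apply colour coding [2]. One can construct $2^{O(k)}\log n$ colourings with $2k$ colours such that every set of at most $2k$ agents receives distinct colours in one of them [16]. Fix a colouring, a set $X\subseteq U$ and a set $Y$ of colours. Consider coalitions consisting of $X$ and one non-cover agent of each colour in $Y$. The best one takes, in each colour, an agent with the most neighbours in $X$. Dynamic programming over subsets of $U$ and of the colours combines these coalitions in time $2^{O(k)}n^{O(1)}$. ∎

Theorems 6–9 and 11 together prove Theorem 1.

## 5 Conclusions and Future Research Directions

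Under ETH, the double-exponential cost of the vertex cover algorithm of [11] is unavoidable for every scoring vector that tolerates friends of friends. For every other vector it can be reduced to $2^{O(k^2)}$ or less.

Two gaps remain in the middle row of Theorem 1. First, our lower bound does not exclude time $2^{o(k^2)}n^{O(1)}$. Second, it does not cover vectors with $-s_1<s_2=s_3<0$.

Some condition on the later scores is needed there. Put $\theta=\sigma/(s_1+\sigma)$. Each coalition $C$ of an additive optimum is connected, and its closed neighbourhoods have size at least $\theta|C|$, so its diameter is less than $3/\theta$. If $s$ is constant from distance $2$ up to distance $3/\theta$, the true and additive utilities of such an optimum agree. The colour-coding algorithm then applies with $O(k)$ colours and runs in time $2^{O(k)}n^{O(1)}$. The complexity for shorter constant stretches is open.

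It would also be interesting to know which vectors admit an $n^{\mathrm{poly}(k)}$ algorithm as in Theorem 10, and whether that algorithm extends to the two stability notions.
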